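# A Short Identifiability Proof for Irreducible, Rank-Faithful Linear Latent Hierarchical Models with Partially Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of [Chen *et al.*, 2023] states that a linear latent hierarchical causal structure can be recovered from its measured variables under an irreducible condition on the graph and a distribution condition on the noise. We give a short proof of this identifiability result, at the population level and under the usual rank faithfulness assumption. A single rule recovers the correlation matrix of all variables, one latent variable at a time. A single covered edge then refutes each wrong orientation. Two qualifications apply. First, one clause of the printed irreducible condition cannot hold literally, so we fix a reading of it and show that three looser readings make the theorem false. Second, we use our own algorithm, because the printed one fails on a model that satisfies both conditions as we read them.

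## 1 Introduction

In a latent hierarchical model, a latent variable need not have any measured child. Early identification results cover measurement models [Silva *et al.*, 2006] and latent trees [Choi *et al.*, 2011]. Rank constraints reach beyond trees but exclude triangles through latent variables [Huang *et al.*, 2022; Dong *et al.*, 2024a]. Methods based on the Generalized Independent Noise (GIN) condition assume non-Gaussian noise [Xie *et al.*, 2020; 2022; 2024; Jin *et al.*, 2024].

Theorem 4 of [Chen *et al.*, 2023] allows both triangles and partially Gaussian noise. Its argument passes through a graphical characterization of Tetrad constraints, six propositions and seven rules. These find clusters, separate pure from impure ones, merge them, detect latent variables introduced earlier, and orient each kind of cluster. We know of no other argument for the theorem. The proceedings version states these steps without proofs, so our comparison is with that chain of statements.

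The case distinctions arise from building the graph while the latent variables are still being found. We postpone the graph until all latent correlations are known. The contributions are as follows.

- We prove identifiability under rank faithfulness, the irreducible condition as read in Section 2.2, and the distribution condition (Theorem 3). The proof uses no clusters, merging rules, Meek rules, trek separation or Tetrad representation theorem.
- The same proof weakens the distribution condition: only covered edges between latent variables need a non-Gaussian endpoint (Theorem 2).
- We give counterexamples to the printed pseudocode and to looser readings of the irreducible condition (Section 5). Thus we prove the identifiability assertion of the theorem, and not the correctness of that pseudocode.

Several ingredients are known. Lemma 2 is a form of a lemma of [Silva *et al.*, 2006], which we prove directly. Computing loadings from correlations goes back to Spearman. Treating a recovered latent variable as if it were measured is familiar from latent trees [Choi *et al.*, 2011]. Latent correlations or coefficients are recovered in [Cui *et al.*, 2018] given the measurement model, and in [Dong *et al.*, 2024b] given the graph. Our orientation test is a GIN test [Xie *et al.*, 2020] with measured descendants as surrogates, as in [Xie *et al.*, 2022; Chen *et al.*, 2023]. The choice of the covered edge is due to [Chickering, 1995]. Partially Gaussian noise was treated for observed variables by [Hoyer *et al.*, 2008], and for measurement models by [Chen *et al.*, 2022], where the distribution condition originates.

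## 2 Problem Statement

### 2.1 Linear Latent Hierarchical Model

**Definition 1** (Linear Latent Hierarchical Model, LHM). An LHM has a connected directed acyclic graph (DAG) $\mathcal G$ on $\mathbf V=\mathbf X\cup\mathbf L$. The variables in $\mathbf L$ are latent, and those in $\mathbf X$ are measured and childless. Each variable satisfies
$$v=\sum_{w\in Pa(v)}\lambda_{vw}\,w+\varepsilon_v ,$$
where $\lambda_{vw}\ne0$ and the noises are independent, with mean zero and variances $0<\omega_v<\infty$.

The sets $Anc(v)$ and $Des(v)$ include $v$. A *pure child* of $p$ is a child with no other parent. We fix a causal order of $\mathcal G$, to which "first", "last" and "precedes" refer. We write $\sigma$ for covariances, $\rho$ for correlations, and $\sigma_{vw\cdot S}$ for the covariance of the residuals of $v$ and $w$ after linear regression on $S$. We scale the true variables to unit variance. Their covariance matrix is positive definite.

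Expanding in the noises shows that $\sigma_{vw}$ is a polynomial in $(\lambda,\omega)$ with nonnegative coefficients. It is nonzero exactly when $v$ and $w$ have a common ancestor.

**Assumption** (Rank Faithfulness). Every minor of the covariance matrix of $\mathbf V$ that vanishes at the true parameters is the zero polynomial.

This holds for almost all parameters. It is explicit in [Huang *et al.*, 2022] and implicit in [Chen *et al.*, 2023], whose Theorem 1 infers d-separation from vanishing Tetrads.

We cite four classical facts and prove everything else.

- **(F1)** $\sigma_{vw\cdot S}$ vanishes for all parameters if and only if $S$ d-separates $v$ and $w$ [Spirtes *et al.*, 2000]. It is a ratio of minors, so under rank faithfulness the equivalence also holds at the true parameters.
- **(F2)** $v$ and $w$ are d-connected given $S$ if and only if a path avoiding $S$ joins them in the moral graph of $Anc(\{v,w\}\cup S)$ [Lauritzen *et al.*, 1990].
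- **(F3)** Two DAGs have the same d-separations, that is, are Markov equivalent, if and only if they have the same skeleton and V-structures [Verma and Pearl, 1990].
- **(F4)** If two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian [Darmois, 1953; Skitovich, 1953].

**Goal.** Recover $\mathcal G$, up to the names of the latent variables, from the distribution of $\mathbf X$.

### 2.2 Identifiability Conditions for LHM

**Condition 1** (Irreducible Condition). Each latent variable $p$ has a set $C$ of children, partitioned into nonempty sets $C_1,C_2,C_3$, such that:

- (a) for each latent $q\notin Des(C)$, the variable $p$ d-separates $C$ from every variable other than $p$ that is reachable from $q$ by a directed path avoiding $C$, the path of length zero included;
- (b) $p$ d-separates $C_1,C_2,C_3$ from one another;
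- (c) $p$ has a neighbour outside $C$.

The printed clause (a) asks $p$ to separate $C$ from all of $\{q\}\cup Des(q)$. For $q\in Anc(p)$ this set contains $C$, so some repair is necessary. Ours keeps every $q$ and discards only the paths through $C$. Our results also cover any stricter reading, and Example 2 treats looser ones. Condition 1 allows triangles, measured variables with several parents, and common descendants of $C_1,C_2,C_3$.

**Condition 2** (Distribution Condition). For all adjacent latent variables $i,j$, either one of $\varepsilon_i,\varepsilon_j$ is non-Gaussian, or some $k\in Anc(i)\cup Anc(j)$ has a non-Gaussian noise that is not conditionally independent of $(i,j)$ given $Pa(i)\cap Pa(j)$.

For a latent $p$ with sets as in Condition 1, put
$$D=Des(C),\qquad D_t=D\cap Anc(C_t)\quad(t=1,2,3).$$
Note that $p\notin D$.

**Lemma 1** (Branches). *Under Condition 1:*

1. *every edge entering $D$ from outside goes from $p$ to $C$;*
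2. *the sets $D_t$ are disjoint, $Pa(D_t)\subseteq D_t\cup\{p\}$, and each $D_t$ contains a pure child of $p$.*

*Proof.* Let $q\to v$ with $q\notin D$ and $v\in D$. Then $q$ is latent. If $v\notin C$, a directed path from $C$ to $v$ contradicts (a). So $v\in C$, and (a) forces $q=p$.

A vertex in two of the $D_t$ would give a collider-free path inside $D$ between two of the $C_t$, contrary to (b). The claim about parents follows from part 1. Hence the first vertex of $D_t$ has $p$ as its only parent. ∎

## 3 Algorithm for Estimating LHM

Throughout this section we assume rank faithfulness and Condition 1. The algorithm keeps the two steps of [Chen *et al.*, 2023]. It uses covariance constraints first, and then independence of linear forms in $\mathbf X$. All tests are answered from the population distribution. The searches are finite, and we make no claim about running time.

> **Algorithm** SplitAndTest
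>
> *Step I*
> 1. Start with $K=\mathbf X$ and its correlation matrix.
> 2. While $K$ has a split (Definition 3), add a variable to $K$ whose correlations with $K$ are the vector $u$ of that split.
> 3. Read the d-separations from the vanishing partial correlations.
>
> *Step II*
>
> 4. Return a candidate graph that passes (Definition 4).

### 3.1 Step I: Identify Causal Skeleton

In the next definition and lemma, all equations are between polynomials. Lists may contain repetitions, and an index $t$ stands for $v_t$.

**Definition 2** (Star and Centre). A list $(v_1,v_2,v_3,v_4)$ of vertices is a *star* if
$$\sigma_{12}\sigma_{34}=\sigma_{13}\sigma_{24}=\sigma_{14}\sigma_{23}\neq0 .$$
A vertex $p$ is a *centre* of a list if $\sigma_{st}\sigma_{pp}=\sigma_{sp}\sigma_{tp}\ne0$ for all $s\ne t$.

**Lemma 2** (Stars Have Centres). *A list of three vertices has at most one centre. Every star has a centre, which is an ancestor of at least two of its four entries.*

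*Proof.* A centre $p$ of $(v_1,v_2,v_3)$ satisfies $\sigma_{1p}^2/\sigma_{pp}=\sigma_{12}\sigma_{13}/\sigma_{23}$. If $p$ precedes another centre $q$, then
$$\sigma_{1p}^2\,\sigma_{qq}=\sigma_{1q}^2\,\sigma_{pp}\ne0 .$$
The variable $\omega_q$ occurs in neither $\sigma_{1p}$ nor $\sigma_{pp}$. So the left side has degree one in $\omega_q$ and the right side has even degree, a contradiction.

For existence, induct on the sum of the positions of the entries in the causal order. If two entries coincide, that vertex is a centre by the star equations. Otherwise let $v_4$ be the last entry. Every $v$ preceding $v_4$ satisfies
$$\sigma_{v4}=\sum_{w\in Pa(v_4)}\lambda_{4w}\,\sigma_{vw},\tag{1}$$
and the $\lambda_{4w}$ do not occur in covariances of vertices preceding $v_4$. Comparing their coefficients in the star equations gives, for each parent $w$,
$$\sigma_{12}\sigma_{3w}=\sigma_{13}\sigma_{2w}=\sigma_{1w}\sigma_{23}.$$
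So either $(v_1,v_2,v_3,w)$ is a star, or $\sigma_{1w}=\sigma_{2w}=\sigma_{3w}=0$.

The first case occurs for some parent because $\sigma_{14}\ne0$. By induction and uniqueness, all these stars have the same centre $p$. It is an ancestor of one of $v_1,v_2,v_3$, so it precedes $v_4$. In the second case, $w$ has no common ancestor with that descendant of $p$, so $\sigma_{wp}=0$.

Hence $\sigma_{tw}\sigma_{pp}=\sigma_{tp}\sigma_{wp}$ for every parent $w$ and every $t\le3$. By (1), the same holds with $v_4$ in place of $w$. The ancestor property persists because ancestors of $w$ are ancestors of $v_4$. ∎

Now let $\mathbf X\subseteq K\subseteq\mathbf V$. The following notion depends only on the correlation matrix of $K$.

**Definition 3** (Split). A *split* of $K$ is a partition into four *arms* $A_1,A_2,A_3,B$ and a possibly empty remainder $R$, together with numbers $u_v\in(-1,1)$ for $v\in K\setminus R$. With $A=A_1\cup A_2\cup A_3$, we require:

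- (S1) each arm contains some $v$ with $u_v\ne0$, and $\rho_{vw}=u_vu_w$ whenever $v,w$ lie in different arms;
- (S2) $\sigma_{rb\cdot A}=0$ for all $r\in R$ and $b\in B$.

We extend $u$ to $K$ by $u_R=\rho_{RA}\,\rho_{AA}^{-1}\,u_A$.

For a given partition, (S1) determines $u$ up to a common sign. Indeed, $u_v^2=\rho_{vw}\rho_{vx}/\rho_{wx}$ for any correlated $w,x$ from two other arms.

**Proposition 1** (A Split Gives a New Latent Variable). *For every split of $K$ there is a latent $p\notin K$ such that, after possibly changing the sign of $p$, we have $\rho_{vp}=u_v$ for all $v\in K$.*

*Proof.* Choose $v_t\in A_t$ for $t\le3$ and $v_4=b\in B$, all with $u\ne0$. By (S1) and rank faithfulness they form a star. Its centre $p$ satisfies $\rho_{sp}\rho_{tp}=u_su_t$ for $s\ne t$. The four ratios $\rho_{tp}/u_t$ have pairwise products $1$, so they all equal $1$ after a choice of sign.

Let $v$ be any member of an arm, and substitute it for the representative of that arm. If $u_v\neq0$, we get another star. Its centre is $p$, by uniqueness for the three retained entries, so $\rho_{vp}=u_v$. If $u_v=0$, then $v$ is uncorrelated with the three retained entries, one of which descends from $p$. By faithfulness, $v$ and $p$ have no common ancestor, and again $\rho_{vp}=u_v$.

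Since $|u_v|<1$ on the arms, $p$ lies in no arm. The variable $b-u_bp$ is uncorrelated with $p$ and with $A$, so
$$\sigma_{pb\cdot A}=u_b\,\sigma_{pp\cdot A}\ne0 .$$
By (S2), $p\notin R$. Thus $p\notin K$, and $p$ is latent.

Finally, suppose that $\sigma_{rp\cdot A}\ne0$ for some $r\in R$. Then $p$ is d-connected to both $r$ and $b$ given $A$. As $p\in Anc(A)$, both paths supplied by (F2) lie in the moral graph of $Anc(\{r,b\}\cup A)$. Joining them d-connects $r$ and $b$ given $A$, contrary to (S2) and (F1). So $\sigma_{rp\cdot A}=0$, which says that $\rho_{rp}=\rho_{rA}\rho_{AA}^{-1}u_A=u_r$. ∎

**Proposition 2** (A Split Exists). *If $K\ne\mathbf V$, then $K$ has a split.*

*Proof.* Let $p$ be the last vertex outside $K$. It is latent, and its set $D$ lies in $K$. Put
$$A_t=D_t,\qquad B=K\setminus D,\qquad R=D\setminus A,\qquad u_v=\rho_{vp}\in(-1,1).$$
No variable outside $D$ involves a noise from $D$. By Lemma 1(2), each $v\in A_t$ is therefore $u_vp$ plus a combination of noises from $A_t$. These noises occur in no other arm, which gives the equations in (S1).

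By Lemma 1(1), all parents of $R$ lie in $D$. So each $r\in R$ is a combination of variables in $A$ and noises from $R$. These noises do not occur in $A\cup B$, which gives (S2).

It remains to find in each arm a variable correlated with $p$. In $A_t$, take a member of $C_t$. For $B$, start at a neighbour of $p$ outside $C$. It lies outside $D$, by acyclicity or by Lemma 1(1). Every latent variable has at least three children, so a directed path avoiding $p$, possibly of length zero, leads from this neighbour to some $x\in\mathbf X$. This path cannot enter $D$. Hence $x\in B$, and $x$ has a common ancestor with $p$. Faithfulness gives $u_x\ne0$. ∎

### 3.2 Step II: Identify Causal Direction

By Propositions 1 and 2, Step I supplies the correlation matrix of $\mathbf V$. A *candidate* is a DAG $\mathcal H$ on $\mathbf V$ that has the d-separations of $\mathcal G$, leaves $\mathbf X$ childless, and satisfies Condition 1. In particular, $\mathcal G$ is a candidate.

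For a candidate $\mathcal H$, let $\eta_v$ be the residual of $v$ after regression on $Pa_{\mathcal H}(v)$. Its coefficients are known. By (F1), $\eta_v$ is uncorrelated with every non-descendant of $v$ in $\mathcal H$. If $\mathcal H=\mathcal G$, then $\eta_v=\varepsilon_v$.

**Lemma 3** (Surrogates). *Work in a candidate $\mathcal H$. Let $i$ be latent and $F=\{i\}\cup Pa(i)$. From each $v\in F$ one can choose two directed paths to $\mathbf X$ so that, apart from their starting points, all $2|F|$ paths are disjoint, avoid $Anc(i)$, and consist of pure children.*

*Proof.* Apply Lemma 1 to $v$. If $i\notin D$, then $D$ contains no ancestor of $i$. If $i\in D$, the edge $v\to i$ puts $i$ in some $C_t$, and then $Anc(i)\cap D\subseteq D_t$. In both cases $v$ has two pure children outside $Anc(i)$.

Continue from each of them through pure children until $\mathbf X$ is reached. These paths stay outside $Anc(i)$. They are disjoint, because following unique parents back to $Anc(i)$ recovers the first edge of the path. ∎

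Along these paths, each vertex $w$ is a known multiple of its predecessor plus $\eta_w$. The multiple is nonzero because the two vertices are adjacent in $\mathcal G$. Rescaling the two measured endpoints therefore gives variables $v'$ and $v''$, each equal to $v$ plus a combination of the residuals $\eta_w$ after $v$ on its own path. Since these $w$ lie outside $Anc_{\mathcal H}(i)$,
$$v'-v\ \text{ and }\ v''-v\ \text{ are uncorrelated with }F.\tag{2}$$

**Definition 4** (Passing). For a latent $i$, write $\eta_i$ as a linear form in $F$, and let $Y_i$ be the same form with each $v$ replaced by $v'$. The candidate *passes* if $Y_i$ is independent of $j''$ for every latent $i$ and every $j\in Pa_{\mathcal H}(i)$, using the surrogates chosen for $i$.

Both $Y_i$ and $j''$ are known linear forms in $\mathbf X$. An edge $i\to j$ is called *covered* if $Pa(j)=Pa(i)\cup\{i\}$.

**Proposition 3** (Orientation). *The graph $\mathcal G$ passes. If another candidate passes, then $\mathcal G$ has a covered edge between two latent variables whose noises are both Gaussian.*

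*Proof.* For $\mathcal H=\mathcal G$, the form $Y_i$ involves only $\varepsilon_i$ and the noises added along the first paths. The form $j''$ involves only noises of $Anc(j)$ and those added along the second path from $j$. These two sets are disjoint, so $\mathcal G$ passes.

Let $\mathcal H\ne\mathcal G$ pass. By (F3), the two graphs have the same skeleton and V-structures. Let $j$ be the first vertex of $\mathcal G$ with an incoming edge that is reversed in $\mathcal H$. Let $i$ be the last parent of $j$ whose edge to $j$ is reversed. Each of $i,j$ has a child in one of the graphs, so both are latent. The edge $i\to j$ is covered in $\mathcal G$, for the following reasons.

- Let $k\to i$ in $\mathcal G$. This edge is not reversed, since $i$ precedes $j$. Thus $k\to i\leftarrow j$ is a collider in $\mathcal H$ but not in $\mathcal G$. So $k$ and $j$ are adjacent, and $k\to j$ in $\mathcal G$ by acyclicity.
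- Let $k\to j$ in $\mathcal G$ with $k\neq i$. Then $i\to j\leftarrow k$ is a collider in $\mathcal G$ but not in $\mathcal H$, so $i$ and $k$ are adjacent. If $i\to k$ in $\mathcal G$, then by the choice of $j$ and $i$ neither $i\to k$ nor $k\to j$ is reversed, and $\mathcal H$ has a cycle. So $k\to i$ in $\mathcal G$.

Put $S=Pa_{\mathcal G}(i)$. We have shown that $S\cup\{j\}\subseteq Pa_{\mathcal H}(i)$ and that
$$\varepsilon_i\in i+\operatorname{span}S,\qquad \varepsilon_j\in j-\lambda_{ji}\,i+\operatorname{span}S .$$
Both noises thus lie in $\operatorname{span}F$, and $\eta_i$ is uncorrelated with $S\cup\{j\}$. By (2),
$$\begin{aligned}
\operatorname{Cov}(Y_i,\varepsilon_i)&=\operatorname{Var}\eta_i, &\qquad \operatorname{Cov}(Y_i,\varepsilon_j)&=-\lambda_{ji}\operatorname{Var}\eta_i,\\
\operatorname{Cov}(j'',\varepsilon_i)&=\lambda_{ji}\,\omega_i, & \operatorname{Cov}(j'',\varepsilon_j)&=\omega_j .
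\end{aligned}$$
All four numbers are nonzero. So $\varepsilon_i$ and $\varepsilon_j$ both occur in each of the independent forms $Y_i$ and $j''$. By (F4), both are Gaussian. ∎

## 4 Theoretical Results

All graphs below are recovered up to the names of the latent variables.

**Theorem 1** (Identifiability of Causal Skeleton). *For a rank-faithful LHM satisfying Condition 1, Step I recovers the Markov equivalence class of $\mathcal G$ from the covariance matrix of $\mathbf X$. It also recovers the correlation matrix of $\mathbf V$, up to the signs of the latent variables.*

*Proof.* By Proposition 1, each iteration adds a new latent variable of $\mathcal G$ with its true correlations. By Proposition 2, the loop stops only at $K=\mathbf V$. Now apply (F1). ∎

**Theorem 2** (Identifiability of Causal Direction). *Suppose that a rank-faithful LHM satisfies Condition 1, and that every covered edge between latent variables has an endpoint with non-Gaussian noise. Then SplitAndTest returns $\mathcal G$.*

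*Proof.* Theorem 1 supplies the candidates and their tests. By Proposition 3, $\mathcal G$ is the only candidate that passes. ∎

**Theorem 3** (Identifiability of LHM). *Suppose that a rank-faithful LHM satisfies Conditions 1 and 2. Then SplitAndTest recovers $\mathcal G$ from the distribution of $\mathbf X$.*

*Proof.* Suppose that $i\to j$ is a covered edge between latent variables and that $\varepsilon_i,\varepsilon_j$ are both Gaussian. Then $S=Pa(i)\cap Pa(j)$ equals $Pa(i)$, and $(i,j)$ is a function of $S$ and $(\varepsilon_i,\varepsilon_j)$. For $k\ne i,j$, the pair $(\varepsilon_i,\varepsilon_j)$ is independent of $(S,\varepsilon_k)$. Hence $\varepsilon_k$ is conditionally independent of $(i,j)$ given $S$. This contradicts Condition 2, so Theorem 2 applies. ∎

Theorem 2 is strictly more general than Theorem 3. Take $L_1\to L_3\leftarrow L_2$, give each latent variable three measured pure children, and let all noises be Gaussian. Condition 1 holds and Condition 2 fails, but no edge between latent variables is covered.

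## 5 Counterexamples

The following examples explain our two departures from the printed statement. The proof above does not use them.

**Example 1** (The Printed Pseudocode). Take latent variables with edges $p\to p'$, $p\to a,b,c$ and $p'\to a',b',c'$. Give each of $a,b,c,a',b',c'$ three measured pure children. Add a measured $z$ with parents $a,b,c$ and a measured $z'$ with parents $a',b',c'$. With generic parameters and non-Gaussian noise, all hypotheses of Theorem 3 hold.

After its first round, Algorithm 1 of [Chen *et al.*, 2023] has the active set $\{a,b,c,z,a',b',c',z'\}$. Among its bipartitions with at least two variables on each side, only
$$\{a,b,c,z\}\ \big|\ \{a',b',c',z'\}$$
has a cross-covariance of rank one. These two sets are therefore the minimal clusters, and both are impure. Their Algorithm 3 creates a latent parent only for a pure or a merged cluster. So the two clusters receive either one common new parent or none, and both outcomes are wrong.

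**Example 2** (Looser Readings of Condition 1(a)). Take latent variables with edges $r\to p$ and $p\to a,b,c$. Give each of $r,a,b,c$ three measured pure children. Add a measured $z$ whose parents are $\{p,a,b,c\}$ in $\mathcal G_1$ and $\{p,r,a,b\}$ in $\mathcal G_2$.

The residual $w$ of $p$ after regression on $r,a,b,c$ has nonzero coefficients on all five latent variables. It is uncorrelated with every measured variable except $z$. Adding a suitable multiple of $w$ to $z$ cancels the coefficient of $c$ and turns $\mathcal G_1$ into $\mathcal G_2$. If $\omega_z$ is large, it can be adjusted to preserve $\operatorname{Var}z$, and then the covariance matrix of $\mathbf X$ is unchanged. This change of parameters is rational with a rational inverse, so both models are rank faithful for almost all such parameters.

Let $\varepsilon_r$ be the only non-Gaussian noise. Then Condition 2 holds in both models. Since $w$ does not involve $\varepsilon_r$, the loadings of $\mathbf X$ on $\varepsilon_r$ agree, and the two models give $\mathbf X$ the same distribution. Both graphs satisfy Condition 1 if clause (a) is waived for $q\in Anc(p)$, or if all of $Des(C)$ is removed from the set to be separated from $C$. Under either reading, no algorithm identifies the graph.

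A third reading waives our clause (a) only for $q=p$. For this reading, replace $r\to p$ by $p\to r$ and make all noises non-Gaussian. Both graphs then qualify, with $C=Pa(z)\setminus\{p\}$ at $p$. The same construction gives equal covariances and different skeletons. This defeats every algorithm that fixes the skeleton from covariances, including that of [Chen *et al.*, 2023].

## 6 Conclusion

Under rank faithfulness and Conditions 1 and 2, identifiability of an LHM follows from two extremal choices. The last latent variable not yet recovered always gives a split, and the first vertex with a reversed incoming edge exposes a wrong candidate. The argument uses population quantities and exhaustive search. An efficient finite-sample version is left for future work.
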